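# Opting Out with Foresight: A Tight Factor of Two for Voluntary Security Mechanisms with Grants

Claude

*Autonomous unpublished manuscript*

## Abstract

Security is a non-excludable public good: a user who leaves an incentive mechanism is still protected by those who stay. Naghizadeh and Liu showed that no tax mechanism can therefore always be socially optimal, voluntary, and budget balanced. We ask how much efficiency must be given up. We keep their complete-information model, but let a user who opts out foresee that the others must in turn be willing to stay. Departures are final, and the remaining users adopt the self-enforcing arrangement that is best for them.

We prove that if participants may pay for the security measures of non-participants (*grants*), the resulting voluntary, budget-balanced mechanism has social cost at most twice the optimum in every security game. The factor of two is tight. If a lottery decides who leaves, the expected factor is at most nine. Under the original one-step notion of exit, the factor can be $\Omega(N/\log N)$ for $N$ users, even with grants.

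Without grants, the factor is $O(\kappa\log N)$ in weighted total effort games with linear costs, where $\kappa$ bounds the effectiveness of others' spending relative to a user's own. In linear-quadratic games, at least one third of the gains from cooperation is realized on every network, again without grants.

## 1. Introduction

An organization that secures its systems also lowers the risk faced by its partners. It is not paid for this benefit, so it tends to invest too little. The resulting social cost can exceed the optimum by a factor that grows with the size of the network [2, 3]. Taxes and rewards can correct the incentives. However, a designer who cannot compel users to take part, and who has no outside funds, must respect *voluntary participation* (VP) and *budget balance* (BB).

Naghizadeh and Liu [1] identified the obstacle. When one user opts out, the others continue to protect themselves, and the outlier shares in that protection. The taxes that users are willing to pay may then fail to cover the required rewards. Consequently, no mechanism attains social optimality, VP, and BB in all security games. This leaves the designer's question unanswered: how close to the optimum can a voluntary, self-financed mechanism come?

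The answer depends on what a departing user expects. In [1], it expects the other $N-1$ users to keep cooperating. We call this *one-step exit*. But these users face the same participation problem, and their coalition may be no more sustainable than the original one. We therefore apply the participation test at every level. A coalition is *self-enforcing* if balanced taxes can keep all its members, given that a departure leads to the self-enforcing arrangement that is best for those who remain. We call the resulting procedure the *Recursive mechanism*.

Recursive definitions of this kind are established in the theory of coalition formation [4], and Ray and Vohra [5] bound the resulting inefficiency in a symmetric public good model. With heterogeneous users on a network, one cannot expect an explicit description of the self-enforcing coalitions. We bound their efficiency without identifying them.

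All our results assume complete information, quasi-linear costs, and irreversible departures. The main findings are as follows.

- If the mechanism may fund the security measures of outsiders, the Recursive mechanism costs **at most twice the social optimum in every security game** (Theorem 1). There is no restriction on the network, the number of users, or their asymmetry.
- The factor of two is tight in a total effort game. In the same game, one-step exit forces a factor of $\Omega(N/\log N)$ (Proposition 2).
- A constant factor does not require the designer to choose who leaves. With grants and uniformly random departures, the expected factor is at most nine (Theorem 2).
- Without grants, the factor is $O(\kappa\log N)$ in weighted total effort games with linear costs, where others' spending protects a user at most $\kappa$ times as well as its own (Theorem 3). Linear dependence on $\kappa$ is necessary (Proposition 3). In linear-quadratic games, the mechanism realizes at least one third of the gains from cooperation (Theorem 4).

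Section 2 presents the model and the mechanism. Section 3 gives the general results, and Section 4 treats network models without grants. Section 5 discusses related work and Section 6 concludes. The two longer proofs are in the appendix.

## 2. Security games: Model and Preliminaries

### 2.1 Model

Let $\mathcal N=\{1,\dots,N\}$ be the set of users. User $i$ chooses an investment $x_i\ge0$ and has cost $g_i(\mathbf x)=f_i(\mathbf x)+h_i(x_i)$, to which any tax is added. The risk $f_i$ is nonnegative, continuous, convex, and non-increasing in every argument. The investment cost $h_i$ is nonnegative, continuous, convex, and strictly increasing. This is the model of [1], without requiring strict convexity.

Except in Section 4.3, we measure investments in money. That is, we use $h_i(x_i)-h_i(0)$ as user $i$'s variable and absorb $h_i(0)$ into $f_i$. The inverse change of variable is concave and increasing, so the new risks have the same properties. Thus

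$$g_i(\mathbf x)=f_i(\mathbf x)+x_i .$$

Write $|\mathbf x|=\sum_i x_i$. Let $\mathbf x^*$ minimize the social cost $\sum_i g_i$, and let $G^*$ be the minimum. We abbreviate $S\setminus\{i\}$ to $S\setminus i$.

### 2.2 Exit equilibria

Suppose the users in $S$ participate. They jointly choose a spending vector $\mathbf z\in Z_S$. Simultaneously, each outsider $j\notin S$ spends $v_j\ge 0$ on its own security. Setting $v_i=0$ for $i\in S$, the investment profile is $\mathbf x=\mathbf z+\mathbf v$. The coalition minimizes $\sum_{i\in S}f_i(\mathbf x)+|\mathbf z|$, and outsider $j$ minimizes $f_j(\mathbf x)+v_j$. We consider two regimes.

- **Without grants**, $Z_S$ consists of the nonnegative vectors supported on $S$. For $S=\mathcal N\setminus i$, a Nash equilibrium of this game is the *exit equilibrium* of [1].
- **With grants**, $Z_S=\mathbb R^N_{\ge0}$. The coalition may also pay for an outsider's security, for example by supplying patches or monitoring. A grant imposes no obligation on its recipient.

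No player spends more than its risk at $\mathbf x=\mathbf 0$, so a Nash equilibrium exists by [6]. Fix an arbitrary equilibrium for each $S$. All our bounds hold for every such selection.

Let $C(S)$ be the coalition's equilibrium cost, and let $b_j(S)\ge0$ be the equilibrium cost of outsider $j$. Then $C(\emptyset)=0$ and $C(\mathcal N)=G^*$. Since outsiders' spending can only lower risks,

$$C(S)\le C^0(S):=\min_{\mathbf z\in Z_S}\Big(\sum_{i\in S}f_i(\mathbf z)+|\mathbf z|\Big). \tag{1}$$

With grants, $\mathbf z=\mathbf x^*$ is feasible, and therefore

$$C(S)\le G^*\qquad\text{for all }S. \tag{2}$$

Members pay for their own investments, and their taxes sum to the cost of the grants. The designer thus neither gains nor loses money. Such taxes can divide $C(S)$ among the members in any way. Under one-step exit, VP and BB can consequently be met for $S$ exactly when

$$C(S)\le\sum_{i\in S}b_i(S\setminus i). \tag{3}$$

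The impossibility result of [1] shows that (3) can fail for $S=\mathcal N$.

### 2.3 The Recursive Mechanism

For $R\subseteq T$, the total cost of the users in $T$ when coalition $R$ operates is

$$G_T(R)=C(R)+\sum_{j\in T\setminus R}b_j(R).$$

We define, by induction on $|T|$, the coalition $\phi(T)$ that operates when only the users in $T$ remain available. The empty set is self-enforcing, and $\phi(\emptyset)=\emptyset$. For nonempty $T$:

1. The *outside option* of $i\in T$ is $o_i(T)=b_i(\phi(T\setminus i))$.
2. The set $T$ is *self-enforcing* if
$$C(T)\le\sum_{i\in T}o_i(T). \tag{4}$$
3. The coalition $\phi(T)$ minimizes $G_T(R)$ over the self-enforcing sets $R\subseteq T$. Ties are broken arbitrarily. We write $K(T)$ for the minimum.

The Recursive mechanism operates $R=\phi(\mathcal N)$, so its social cost is $K(\mathcal N)$. Its taxes give each member $i$ the total cost

$$o_i(R)-\frac1{|R|}\Big(\sum_{k\in R}o_k(R)-C(R)\Big).$$

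These costs sum to $C(R)$, and none exceeds the member's outside option. Hence BB and VP hold, both initially and after any sequence of departures.

The mechanism requires no commitment to a punishment. To see this, consider the following game, starting at state $T=\mathcal N$. At state $T$, a designer who minimizes the total cost of $T$ names a set $R\subseteq T$ and a division of $C(R)$. The users in $T\setminus R$ are permanently released. The members of $R$ are then asked in turn to confirm. If all do, $R$ operates on the proposed terms. If user $i$ refuses, it leaves permanently and the state becomes $R\setminus i$.

**Proposition 1.** *The Recursive mechanism is the outcome of a subgame perfect equilibrium of this game. Conversely, consider a pure subgame perfect equilibrium in which indifferent users confirm and play from a state does not depend on how that state was reached. Its final coalition is $\phi(\mathcal N)$ for some tie-breaking rule.*

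*Proof.* Suppose inductively that play from every smaller state $U$ ends at $\phi(U)$. Let the designer at $T$ propose $R$ with cost shares $s_i$. A user who refuses has cost $o_i(R)$.

If $s_i\le o_i(R)$ for all $i$, backward induction along the order of responses shows that everyone confirms. Otherwise unanimous confirmation is not an equilibrium. Some user $i$ then refuses, and play ends at the self-enforcing set $\phi(R\setminus i)$.

The final coalitions available to the designer are therefore exactly the self-enforcing subsets of $T$. Its optimal choices among them are those in step 3. ∎

## 3. A possibility result

### 3.1 The factor of two

The following lemma compares the choices made with and without a given user. It resembles the comparison underlying the Pivotal tax [7].

**Lemma 1.** *With or without grants, for every $j\in T$,*

$$K(T)-K(T\setminus j)\le o_j(T). \tag{5}$$

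*If moreover $j\notin\phi(T)$, then $b_j(\phi(T))\le o_j(T)$.*

*Proof.* The coalition $\phi(T\setminus j)$ is available at $T$, so

$$K(T)\le G_T(\phi(T\setminus j))=K(T\setminus j)+o_j(T).$$

If $j\notin\phi(T)$, then $\phi(T)$ is available at $T\setminus j$. Hence $K(T\setminus j)\le K(T)-b_j(\phi(T))$. Combining this with (5) gives the second claim. ∎

**Theorem 1.** *In every security game with grants, the Recursive mechanism has social cost*

$$K(\mathcal N)\le 2G^*.$$

*Proof.* If $\mathcal N$ is self-enforcing, then $K(\mathcal N)=G^*$. Otherwise, let $R=\phi(\mathcal N)$. Lemma 1, the nonnegativity of outside options, and the failure of (4) give

$$\sum_{j\notin R}b_j(R)\le\sum_{j\notin R}o_j(\mathcal N)\le\sum_{j\in\mathcal N}o_j(\mathcal N)<G^*.$$

The members' total cost is $C(R)\le G^*$ by (2). ∎

**Intuitive explanation.** Full participation fails only when outsiders would be well protected. With foresight, that protection must come from coalitions that can actually be sustained. Failure of the optimum thus certifies that an arrangement with low costs for its outsiders is available. Grants ensure that its members have low costs as well.

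Grants were used only through (2). If all risks depend only on total spending $|\mathbf x|$, any nonempty coalition can spend $|\mathbf x^*|$ itself. In that case the theorem holds without grants.

### 3.2 Example: the total effort game

Consider the total effort model of [2] with the exponential risk used in [1]:

$$g_i(\mathbf x)=e^{-|\mathbf x|}+x_i .$$

Here $G^*=1+\ln N$, while the unregulated equilibrium costs $N$.

**Proposition 2.** *In this game, with or without grants:*

*(a) Any coalition, spending plan, and weakly budget-balanced taxes that satisfy VP under one-step exit have social cost at least $N/e^2$.*

*(b) The Recursive mechanism is socially optimal for infinitely many $N$, and $\limsup_{N\to\infty}K(\mathcal N)/G^*=2$.*

*Proof.* Outsiders never spend, since their marginal benefit $e^{-|\mathbf x|}$ is below one whenever $|\mathbf x|>0$. In equilibrium, a coalition of size $m\ge1$ spends $\ln m$. Its cost is $1+\ln m$, and each outsider has cost $1/m$. With no coalition, each user has cost one.

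(a) The one-step outside options sum to $1$ if $m=1$, and to $m/(m-1)\le2$ if $m\ge2$. The members must cover their spending, so it is at most two. Every user's risk is then at least $e^{-2}$.

(b) For $|R|=m\ge1$, we have $G_T(R)=|T|/m+\ln m$. This is decreasing on $1\le m\le|T|$, so a largest self-enforcing subset is chosen. (Sizes zero and one give the same costs.) By induction, the nonempty self-enforcing sets are those of sizes

$$m_1=1,\qquad m_{k+1}=\min\{m>m_k:\ 1+\ln m\le m/m_k\}.$$

The sequence begins $1,2,6,26,158$. When $N=m_k$, the outcome is optimal.

Now take $N=m_{k+1}-1$ with $k\ge2$. Size $N$ fails the test, so $m_k>N/(1+\ln N)$. Size $N+1$ passes, so $N/m_k\ge\ln N$. Therefore

$$K(\mathcal N)=\frac N{m_k}+\ln m_k\ge2\ln N-\ln(1+\ln N).$$

Together with Theorem 1, this proves the claim. ∎

For $N=157$, the optimum costs about $6.1$ and the Recursive mechanism about $9.3$. The best coalition satisfying (3) has social cost about $79.2$. Since $\phi(\mathcal N)$ is the socially best self-enforcing coalition, no other choice among these coalitions improves on the factor of two.

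### 3.3 Random departures

The Recursive mechanism lets the designer select the outsiders. We now remove this power. In the *Lottery mechanism*, a coalition operates if it can meet its members' expected outside options. Otherwise a uniformly random member leaves, and the test is repeated.

Formally, let $\pi_j(T)$ be the expected final cost of $j\notin T$ when the process starts at $T$. The empty set is self-enforcing. A nonempty set $T$ is self-enforcing for this mechanism if

$$C(T)\le\sum_{i\in T}\pi_i(T\setminus i).$$

If $T$ is self-enforcing, then $\pi_j(T)=b_j(T)$. Otherwise $\pi_j(T)=\frac1{|T|}\sum_{i\in T}\pi_j(T\setminus i)$. Taxes are set as in Section 2.3, using the expected outside options. The budget balances in every realization.

**Theorem 2.** *In every security game with grants, the Lottery mechanism has expected social cost at most $9G^*$.*

**Intuitive explanation.** A user drawn from a failing coalition of size $m$ has expected cost below $G^*/m$. Summing these bounds would lose a factor of $\log N$. However, the process does not remember when a user left. A late leaver can fare much worse than an early one only at sets that are hard to reach without stopping first. Appendix A shows that such sets contribute only a constant multiple of $G^*$.

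### 3.4 A note on the nature of this result

Theorem 1 is consistent with the impossibility in [1]. It changes the outside option, and by Proposition 2 exact optimality can still fail.

It also differs from the familiar threat of abandoning all cooperation after one refusal, as in [8]. That threat always supports the optimum, but the remaining users may prefer not to carry it out. Here they must choose their best self-enforcing continuation.

The bound also holds for a designer who minimizes the cost of *all* users at every state, breaking ties in a fixed order. Let $R$ be its choice at $\mathcal N$. It chooses $R$ again at $\mathcal N\setminus j$ for every $j\notin R$, so $o_j(\mathcal N)=b_j(R)$ and the same proof applies. It also chooses $R$ at $R\cup\{j\}$. In this version, therefore, no outsider gains by signing up either.

## 4. Network models: analysis without grants

We now allow the mechanism to act only on its participants' investments, as in [1]. Inequality (2) can then fail, since a coalition may depend on a provider who is outside it.

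### 4.1 Weighted total effort models

Suppose investment costs are linear and

$$f_i(\mathbf x)=\psi_i\Big(\sum_j a_{ij}x_j\Big),\qquad a_{ij}\ge0,\quad a_{ii}>0.$$

The functions $\psi_i$ are nonnegative, continuous, convex, and non-increasing, and may differ across users. Unequal unit costs are absorbed into the weights. By rescaling the argument of $\psi_i$, we take $a_{ii}=1$. Define

$$\kappa=\max_{i,j}a_{ij}\ge1.$$

In particular, $\kappa=1$ for total effort on any unweighted graph, including the star counter-example of [1].

**Theorem 3.** *In every such weighted total effort game without grants, the Recursive mechanism satisfies*

$$K(\mathcal N)\le 47\,\kappa\,(1+\ln N)\,G^*.$$

**Intuitive explanation.** Inequality (5) lets us bound $K(\mathcal N)$ along any sequence of departures that we choose for the analysis. We remove users at random, but keep the large investors longer. At each stage, the survivors can scale up their investments and restore their optimal protection at expected cost $O(\kappa G^*)$. Only $O(\log N)$ stages matter. The proof is in Appendix B.

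### 4.2 Effects of self-dependence

The dependence on $\kappa$ cannot be improved. In particular, no universal constant is possible without grants.

**Proposition 3.** *For every $\kappa\ge6$, there is a three-user weighted total effort game with parameter $\kappa$ in which, without grants, $K(\mathcal N)\ge\frac{\kappa+5}{12}G^*>0$.*

*Proof.* With indices modulo three, set $a_{ii}=1$, $a_{i,i+1}=\kappa$, $a_{i,i-1}=4$, and $\psi_i(y)=\frac12(1-y)_+$. No user acting alone spends anything. Under a coalition of size at most one, every user therefore has cost $\frac12$.

The pair $\{1,2\}$ minimizes

$$\tfrac12(1-x_1-\kappa x_2)_+ +\tfrac12(1-4x_1-x_2)_+ +x_1+x_2 .$$

This expression equals $\frac14+\frac1\kappa$ at $(\frac14,\frac1\kappa)$. It is always at least

$$\tfrac14(1-4x_1-x_2)+x_1+x_2=\tfrac14+\tfrac34x_2 .$$

Thus the pair's cost lies in $[\frac14,1)$. The pair is self-enforcing and is chosen after user 3 leaves.

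At its optimum, the two bounds give $x_2\le4/(3\kappa)$. Also $4x_1+x_2\ge1$, since otherwise raising $x_1$ would lower the cost. Hence $\kappa x_1\ge(\kappa-\frac43)/4>1$, and user 3 has cost zero. By symmetry, all outside options at $\mathcal N$ vanish.

Since $G^*>0$, the set $\mathcal N$ is not self-enforcing. Every smaller coalition has social cost at least $\frac14$. On the other hand, spending $1/(\kappa+5)$ at each user removes all risk, so $G^*\le3/(\kappa+5)$. ∎

### 4.3 The gains from cooperation

A bound on total cost says little when most of the risk is unavoidable. We next obtain bounds that are unaffected by adding constants to the risks. They use the potential of Hart and Mas-Colell [9] and its representation by random partitions [10].

**Lemma 2.** *Let $D\ge C$ be a set function with $D(S\cup S')\le D(S)+D(S')$ for disjoint $S,S'$. Let $\bar D_m(T)$ be its average over the $m$-element subsets of $T$. Then, with or without grants,*

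$$K(T)\le P(T):=\sum_{m=1}^{|T|}\frac{\bar D_m(T)}m .$$

*Proof.* A uniformly random permutation of $T$ has $1/m$ cycles of length $m$ in expectation. By symmetry, $P(T)$ is the expected sum of $D$ over its cycles. Subadditivity gives $P(T)\ge D(T)\ge C(T)$, which proves the claim for nonempty self-enforcing $T$. The empty set is immediate.

For any other $T$, sum (5) over $j$ and use induction together with the failure of (4):

$$|T|K(T)<\sum_{j\in T}P(T\setminus j)+D(T)=|T|P(T).$$

The last equality follows from the definition of $P$. ∎

Consider the *linear-quadratic* game, written in its original units:

$$g_i(\mathbf x)=\Big(W_i-\sum_j a_{ij}x_j\Big)_+ +\frac{c_i}2x_i^2,\qquad a_{ij}\ge0,\quad c_i>0.$$

No optimal choice of $x_j$ exceeds $\bar x_j=\sum_i a_{ij}/c_j$. We assume $W_i>\sum_j a_{ij}\bar x_j$, so risks are linear throughout the relevant range. Let $G^\emptyset=\sum_i b_i(\emptyset)$ be the unregulated social cost.

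**Theorem 4.** *In every such linear-quadratic game without grants, the Recursive mechanism satisfies*

$$G^\emptyset-K(\mathcal N)\ge\tfrac13\,(G^\emptyset-G^*).$$

*Proof.* An outsider $j$ invests $a_{jj}/c_j$, and a member $j$ of $S$ invests $\sum_{i\in S}a_{ij}/c_j$. Completing the square gives

$$C(S)=\sum_{i\in S}b_i(\emptyset)-V(S),\qquad V(S)=\sum_{j\in S}\frac1{2c_j}\Big(\sum_{i\in S\setminus j}a_{ij}\Big)^2 .$$

Expand $V$ into nonnegative terms. Each term is present exactly when $S$ contains a particular set of $d\in\{2,3\}$ users. Thus $V$ is superadditive, and Lemma 2 applies with $D=C$. In $P(\mathcal N)$, the additive part of $C$ contributes $G^\emptyset$. A term of $V$ involving $d$ users receives the weight

$$\sum_{m=d}^N\frac1m\frac{\binom md}{\binom Nd}=\frac1d\ge\frac13 .$$

Hence $K(\mathcal N)\le G^\emptyset-V(\mathcal N)/3$, and $V(\mathcal N)=G^\emptyset-G^*$. ∎

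For comparison, let $a_{ij}=c_j=1$ for all $i,j$, with $N\ge3$. Condition (3) then holds only for coalitions of size at most three. Their total gain is at most $6(N-2)$, out of a possible $N(N-1)^2/2$.

### 4.4 Insights from the network models

The analysis separates two sources of inefficiency. The first is free-riding by beneficiaries. The proof of Theorem 1 shows that the outsiders' total cost is at most $G^*$, with or without grants. The second is the members' dependence on providers who are outside the mechanism. Proposition 3 shows that this can be arbitrarily costly. It is controlled when members can fund those providers (Theorem 1) or replace them (Theorem 3).

## 5. Related Work

The model, the exit equilibrium, and the impossibility that motivates this paper are due to Naghizadeh and Liu [1]. Saijo and Yamato [11] and Dixit and Olson [12] established related failures of voluntary participation for public goods. Small stable coalitions under one-step exit are a classical finding for environmental agreements [13, 14]. Testing a coalition's total payoff against the sum of its members' outside options, as in (3), follows Eyckmans and Finus [15].

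The closest earlier work concerns farsighted coalition formation, from which we take the idea of a recursive participation test. Ray and Vohra [4] define equilibrium agreements by requiring deviations to be stable themselves. In [5], they characterize the coalition structure in a symmetric public good model and bound its inefficiency. Their protocol differs from ours and permits several coalitions. Sequences of farsightedly stable sizes, like the one in Proposition 2, appear in [16, 17].

Vosooghi, Arvaniti, and van der Ploeg [18] characterize farsighted coalition sizes in a climate model with certain kinds of heterogeneity. Sakamoto and Traeger [19] obtain constrained Pareto efficiency for a farsighted notion of self-enforcement. Heitzig [20] studies whether the grand coalition forms in a dynamic process of binding agreements. Our contribution is a worst-case comparison with the *unconstrained* optimum. To our knowledge, no such guarantee was known for farsighted participation under arbitrary heterogeneous interdependence.

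Grants are similar to the resource pooling studied for security games by Khalili, Zhang, and Liu [21]. The potential in Lemma 2 has been used in cost sharing for excludable goods [22, 23]. In that setting the designer can deny service to a user who does not pay, which is not possible here.

## 6. Conclusion

Under complete information and irreversible departures, foresight changes the cost of voluntary participation substantially. With grants, a self-enforcing, budget-balanced mechanism is within a tight factor of two of the optimum in every security game. Without grants, it has a logarithmic guarantee in weighted total effort games with bounded $\kappa$, and realizes a constant share of the gains in linear-quadratic games.

We do not know whether the logarithm in Theorem 3 is necessary, and we do not claim that the constants in Theorems 2 and 4 are optimal. The recursion examines exponentially many coalitions and assumes that costs are known. Efficient computation, private information, and reversible departures remain open.

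## References

[1] P. Naghizadeh, M. Liu, A tale of two mechanisms: Incentivizing investments in security games, arXiv:1503.07377 (2015).

[2] H. Varian, System reliability and free riding, in: Economics of Information Security, 2004, pp. 1–15.

[3] L. Jiang, V. Anantharam, J. Walrand, How bad are selfish investments in network security?, IEEE/ACM Transactions on Networking 19 (2011) 549–560.

[4] D. Ray, R. Vohra, Equilibrium binding agreements, Journal of Economic Theory 73 (1997) 30–78.

[5] D. Ray, R. Vohra, Coalitional power and public goods, Journal of Political Economy 109 (2001) 1355–1384.

[6] J. B. Rosen, Existence and uniqueness of equilibrium points for concave n-person games, Econometrica 33 (1965) 520–534.

[7] E. H. Clarke, Multipart pricing of public goods, Public Choice 11 (1971) 17–33.

[8] P. Chander, H. Tulkens, The core of an economy with multilateral environmental externalities, International Journal of Game Theory 26 (1997) 379–401.

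[9] S. Hart, A. Mas-Colell, Potential, value, and consistency, Econometrica 57 (1989) 589–614.

[10] A. Casajus, Potential, value, and random partitions, Economics Letters 125 (2014) 164–166.

[11] T. Saijo, T. Yamato, A voluntary participation game with a non-excludable public good, Journal of Economic Theory 84 (1999) 227–242.

[12] A. Dixit, M. Olson, Does voluntary participation undermine the Coase theorem?, Journal of Public Economics 76 (2000) 309–335.

[13] C. Carraro, D. Siniscalco, Strategies for the international protection of the environment, Journal of Public Economics 52 (1993) 309–328.

[14] S. Barrett, Self-enforcing international environmental agreements, Oxford Economic Papers 46 (1994) 878–894.

[15] J. Eyckmans, M. Finus, An almost ideal sharing scheme for coalition games with externalities, FEEM Working Paper (2004).

[16] A. de Zeeuw, Dynamic effects on the stability of international environmental agreements, Journal of Environmental Economics and Management 55 (2008) 163–174.

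[17] E. Diamantoudi, E. Sartzetakis, International environmental agreements: The role of foresight, Environmental and Resource Economics 71 (2018) 241–257.

[18] S. Vosooghi, M. Arvaniti, F. van der Ploeg, Self-enforcing climate coalitions for farsighted countries: Integrated analysis of heterogeneous countries, CESifo Working Paper 9768 (2022).

[19] H. Sakamoto, C. Traeger, Self-enforcing stable sets, working paper.

[20] J. Heitzig, Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements, arXiv:2608.17766 (2026).

[21] M. M. Khalili, X. Zhang, M. Liu, Incentivizing effort in interdependent security games using resource pooling, in: Workshop on the Economics of Networks, Systems and Computation, 2019.

[22] H. Moulin, S. Shenker, Strategyproof sharing of submodular costs: Budget balance versus efficiency, Economic Theory 18 (2001) 511–533.

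[23] S. Dobzinski, S. Ovadia, Combinatorial cost sharing, in: ACM Conference on Economics and Computation, 2017.

## Appendix A. Social cost of the Lottery mechanism

We prove Theorem 2. In this appendix, "self-enforcing" refers to the Lottery mechanism.

Give each user an independent exponential clock of rate one, and let $S_t$ be the set of users whose clocks have not rung by time $t$. Let $\sigma$ be the first time at which $S_t$ is self-enforcing. The mechanism's final coalition is distributed as $S_\sigma$. For the analysis, the clocks keep running after $\sigma$.

By (2), the members' cost is at most $G^*$. It therefore suffices to prove that

$$L:=\mathbb E\sum_{j\notin S_\sigma}b_j(S_\sigma)\le8G^*.$$

Note that $L$ is finite, since there are finitely many coalitions.

### A.1 Two ways of counting outsiders' costs

Charge each user its expected final cost at the moment it leaves. Departures occur at rate one per user, so the Markov property gives

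$$L=\int_0^\infty\ell(t)\,dt,\qquad \ell(t)=\mathbb E\Big[\mathbf 1\{\sigma>t\}\sum_{j\in S_t}\pi_j(S_t\setminus j)\Big]. \tag{6}$$

Before $\sigma$, the inner sum is less than $C(S_t)\le G^*$. In particular, $\ell(t)\le G^*$.

For a set $U$, remove the users outside $U$ in uniformly random order. Let $q(U)$ be the probability that the path from $\mathcal N$ to $U$, including its endpoints, contains no self-enforcing set. Then $q(U)=\Pr(\sigma>t\mid S_t=U)$ for every $t>0$. Counting only the users who have left by time $t$, on the event $\sigma>t$, gives

$$\sum_U\Pr(S_t=U)\,q(U)\sum_{j\notin U}\pi_j(U)\le L. \tag{7}$$

Fix an integer $k\ge4$ and put $\delta_k=e^{-k/2}$. Call $U$ *rare* if $q(U)\le\delta_k$. For $t\in(k,k+1]$, write $\ell(t)=\ell_1(t)+\ell_2(t)$, where $\ell_2$ collects the terms of (6) in which $S_t\setminus j$ is rare.

### A.2 Departures to sets that are not rare

For $j\notin U$,

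$$\Pr(S_t=U\cup\{j\})=\frac{\Pr(S_t=U)}{e^t-1}.$$

Dropping the indicator in (6) and then using (7), we obtain

$$\ell_1(t)\le\frac1{e^t-1}\sum_{U:\,q(U)>\delta_k}\Pr(S_t=U)\sum_{j\notin U}\pi_j(U)\le\frac{L}{\delta_k(e^t-1)}.$$

Consequently,

$$\int_k^{k+1}\ell_1(t)\,dt\le\frac{1-e^{-1}}{1-e^{-4}}\,\delta_kL\le0.65\,\delta_kL. \tag{8}$$

### A.3 Departures to rare sets

We first claim that, for every $t$,

$$\Pr(\sigma>t\text{ and a rare set is visited by time }t)\le\delta_k. \tag{9}$$

Condition on $U$ being the *last* rare set visited by time $t$. This event is invariant under permuting the clocks of the users outside $U$. Their departure order is therefore conditionally uniform. The path to $U$ avoids all self-enforcing sets with probability $q(U)\le\delta_k$, and this avoidance is necessary for $\sigma>t$. Summing over $U$ proves (9).

Call $S$ *exposed* if $S\setminus j$ is rare for some $j\in S$. Then

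$$\ell_2(t)\le G^*\Pr(\sigma>t,\ S_t\text{ exposed}).$$

Let $\rho$ be the first time in $(k,k+1]$, no later than $\sigma$, at which a departure produces a rare set. Set $\rho=\infty$ if there is none. While $t<\min(\rho,\sigma)$ and $S_t$ is exposed, such a departure occurs at rate at least one. Hence

$$\int_k^{k+1}\Pr\big(t<\min(\rho,\sigma),\ S_t\text{ exposed}\big)\,dt\le\Pr(\rho\le k+1)\le\Pr(k<\sigma\le k+1)+\delta_k,$$

where the last step uses (9) at time $k+1$. Inequality (9) also gives $\Pr(\rho\le t<\sigma)\le\delta_k$. Therefore

$$\int_k^{k+1}\ell_2(t)\,dt\le G^*\big(\Pr(k<\sigma\le k+1)+2\delta_k\big). \tag{10}$$

### A.4 Summing the bounds

We have $\sum_{k\ge4}\delta_k<0.35$. Use $\ell\le G^*$ on $[0,4]$, and sum (8) and (10) over $k\ge4$. This gives

$$L\le(4+1+0.7)\,G^*+0.23\,L.$$

Thus $L\le8G^*$, as required. ∎

## Appendix B. Social cost in the weighted total effort model

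We prove Theorem 3. Let $I=|\mathbf x^*|\le G^*$ and $y_i=\sum_j a_{ij}x_j^*\le\kappa I$. If $I=0$, every user's cost under the empty coalition is at most $f_i(\mathbf 0)$, so $K(\mathcal N)\le G^*$. Assume from now on that $I>0$.

### B.1 A random sequence of departures

Set $w_j=1+Nx_j^*/I$, so that $\sum_jw_j=2N$. Let user $j$ leave at time $\ln w_j+E_j$, where the $E_j$ are independent exponential variables of rate one. This process is used only in the analysis. If $S_t$ is the set remaining at time $t$, then

$$p_j(t):=\Pr(j\in S_t)=\min\{1,w_je^{-t}\},\qquad \mathbb E|S_t|\le2Ne^{-t}. \tag{11}$$

Let $\sigma$ be the first time at which $S_t$ satisfies (4). It has finite mean, since the empty set is self-enforcing. Dynkin's formula for this finite Markov chain gives

$$K(\mathcal N)=\mathbb EK(S_\sigma)+\mathbb E\int_0^\sigma\sum_{j\in S_t}\mathbf 1\{t\ge\ln w_j\}\big(K(S_t)-K(S_t\setminus j)\big)\,dt .$$

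We have $K(S_\sigma)\le C(S_\sigma)$. By (5) and the nonnegativity of outside options, the integrand is at most $\sum_{j\in S_t}o_j(S_t)<C(S_t)$.

For $k=0,1,\dots$, define

$$M_k=\max\{C(S):S_{k+1}\subseteq S\subseteq S_k\}.$$

Both $C(S_\sigma)$ and $\int_0^\sigma C(S_t)\,dt$ are at most $\sum_kM_k$. Thus

$$K(\mathcal N)\le2\sum_{k\ge0}\mathbb EM_k. \tag{12}$$

### B.2 The cost of one stage

Fix $k$ and define

$$u=\frac{Ie^{k+1}}N,\qquad \xi_j=\frac{x_j^*\,\mathbf 1\{j\in S_{k+1}\}}{p_j(k+1)},\qquad Y_i=x_i^*+\sum_{j\ne i}a_{ij}\xi_j .$$

Then $\mathbb E\xi_j=x_j^*$ and $\mathbb EY_i=y_i$. If $p_j(k+1)=1$, then $\xi_j$ is constant. Otherwise $\xi_j\le x_j^*e^{k+1}/w_j\le u$. Thus $Y_i$ is a nonnegative constant plus independent variables in $[0,\kappa u]$. Splitting the constant into pieces of size at most $\kappa u$, the Chernoff bound gives

$$\Pr(2Y_i<y_i)\le e^{-y_i/(8\kappa u)},\qquad\text{and so}\qquad y_i\Pr(2Y_i<y_i)\le\frac{8\kappa u}e. \tag{13}$$

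Let $S_{k+1}\subseteq S\subseteq S_k$. Consider the spending vector supported on $S$ with

$$z_i=2\xi_i+2x_i^*+y_i\mathbf 1\{2Y_i<y_i\},\qquad i\in S.$$

Since $\xi_j=0$ outside $S_{k+1}$, every member $i$ receives protection

$$\sum_j a_{ij}z_j\ge2Y_i+y_i\mathbf 1\{2Y_i<y_i\}\ge y_i .$$

The members' total risk is therefore at most $G^*-I$. By (1),

$$M_k\le(G^*-I)+2\sum_j\xi_j+2I+\sum_{i\in S_k}y_i\mathbf 1\{2Y_i<y_i\}.$$

The variable $Y_i$ is independent of user $i$'s departure time. By (11) and (13), the last sum has expectation at most $2Ne^{-k}\cdot8\kappa u/e=16\kappa I$. Hence

$$\mathbb EM_k\le G^*+3I+16\kappa I\le20\kappa G^*. \tag{14}$$

### B.3 Summing over the stages

A coalition can also protect itself by spending $y_i$ at each member $i$. Therefore

$$C(S)\le\sum_{i\in S}\big(\psi_i(y_i)+\kappa I\big)\le\kappa G^*|S|,$$

and (11) gives $\mathbb EM_k\le2\kappa Ne^{-k}G^*$. The stages with $k\ge\ln N$ thus contribute at most $3.2\,\kappa G^*$ to the sum in (12). There are at most $1+\ln N$ earlier stages, and (14) applies to each. We conclude that

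$$K(\mathcal N)\le2\kappa G^*\big(20(1+\ln N)+3.2\big)\le47\,\kappa\,(1+\ln N)\,G^*. \qquad ∎$$
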